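# Testing local optimality at degenerate vertices of a linear bilevel program without finding the right tableau

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear bilevel program (LBP) is studied at a degenerate vertex, where the simplex test of Campêlo and Scheimberg depends on the basis at hand. The essential degeneracy $\kappa$ of the vertex is introduced. It is the least number of degenerate rows that must be kept, in the best tableau, to preserve the follower's optimal value locally. It is shown that distinguishing $\kappa=0$ from $\kappa\ge n^{1-\varepsilon}$ is NP-hard. Nevertheless, if the leader is indifferent among the follower's optimal responses, for instance because they are unique, local optimality is decided in time $L^{O(\kappa+1)}$, where $L$ is the input length. The method replaces the unknown tableau by a polynomial identity, which is found by linear programming. The exponent is optimal up to a constant factor under the Exponential Time Hypothesis. Without indifference the problem is coNP-hard for $\kappa=0$, but every local solution that the simplex test would certify from some basis is still certified in polynomial time.

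**Keywords:** Bilevel linear programming, local optimization, degeneracy, simplex method, barycentric coordinates.

## 1 Introduction

Our subject is the linear bilevel program

$$
\begin{array}{lll}
\text{(LBP)} & \max_{x,y} & f_1(x,y)=c_1^Tx+c_2^Ty\\
& \text{s.t.} & x\ge0,\ \ y \text{ solves:}\\
& & \quad \max_y\ \{f_2(x,y)=d^Ty:\ A_1x+A_2y\le a,\ y\ge0\},
\end{array}
$$

with $x\in\mathcal R^{n_1}$, $y\in\mathcal R^{n_2}$ and $a\in\mathcal R^m$. The data are integers of total encoding length $L$, and $n=n_1+n_2+m$.

Checking local optimality in LBP is NP-hard [12], and so is finding a local solution [6]. Polynomial algorithms are known when a dimension is small. See [10] for local solutions with one leader variable, and [1] and its references for a fixed number of follower variables or constraints.

Campêlo and Scheimberg [2, 3] obtain an efficient test in any dimension by reading the simplex tableau of a vertex. The test is exact at a nondegenerate vertex. At a degenerate one it needs an assumption on the basis, called $[\mathcal D]$, and even then it may be inconclusive. In the numerical example of [2], one basis of a vertex lets the algorithm proceed, while another basis of the same vertex makes it fail.

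A degenerate vertex may have exponentially many bases. We therefore ask: **can one efficiently do as well as the best of them?**

The answer is yes, although a good basis is NP-hard to find. More generally, we let a tableau keep some of its degenerate rows as constraints, and we denote by $\kappa$ the least number of rows for which the analogue of $[\mathcal D]$ holds. Thus $\kappa=0$ means that some basis satisfies $[\mathcal D]$. Our results are the following.

1. Suppose that, near the vertex, the leader is indifferent among the follower's optimal responses. Then local optimality is decided, and an improving step is found if there is one, in time $L^{O(\kappa+1)}$. The basis, the rows and $\kappa$ need not be known (Theorem 11).
2. With no such assumption, if the test of [2] is valid and conclusive for some basis, then its verdict can be computed in polynomial time (Corollary 13).
3. For every fixed $\varepsilon>0$, it is NP-hard to distinguish $\kappa=0$ from $\kappa\ge n^{1-\varepsilon}$ (Theorem 14). In the first result, indifference cannot be dropped unless P = NP (Theorem 15), and the exponent cannot be made $o(\kappa)$ under the Exponential Time Hypothesis (Theorem 16).

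The idea is to add up tableaux with polynomial weights, so that their degenerate columns cancel. The resulting identity is not new. It is a conic form of the barycentric coordinates of Wachspress and Warren [13], of which we give a pivoting proof. Tawarmalani [11] uses rational barycentric coordinates to relax bilinear programs, computing them from constraints taken in a chosen order. Our step is to treat all the coefficients of the identity as unknowns. One linear system then covers all bases and all choices of a given number of rows at once. Its lowest order is related to the first level of the reformulation-linearization technique [9] and to linear tests for polytope containment [7]. A semidefinite hierarchy for containment is studied in [5].

Section 2 fixes the notation, recalls the test of [2] and defines $\kappa$. Section 3 introduces polynomial tableaux, and section 4 derives optimality conditions from them. The hardness results are in section 5. Section 6 gives a local algorithm and revisits the example of [2]. Section 7 contains some final comments.

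## 2 Basic Results

### 2.1 Preliminaries

We follow the notation of [2]. Let $A=[A_1\ A_2\ I_m]$, $D=[0\ \ {-I_{n_2}}\ \ A_2^T]$, $c^T=(c_1^T,c_2^T,0)$ and $z^T=(x^T,y^T,w^T)$, where $w$ is the slack vector. Let

$$Z=\{z\in\mathcal R^n: Az=a,\ z\ge0\},\qquad S=\{s\in\mathcal R^n: Ds=d,\ s\ge0\},$$

$$S(z)=\{s\in S: s^Tz=0\},\qquad Z(s)=\{z\in Z: s^Tz=0\}.$$

The first $n_1$ components of $s$ are only required to be nonnegative; they act as multipliers of $x\ge0$. By linear programming duality, $z\in Z$ is feasible to LBP exactly when $S(z)\ne\emptyset$. A pair $(\bar z,\bar s)$ with $\bar s\in S$ is an *equilibrium point* if $\bar z$ maximizes $c^Tz$ on $Z(\bar s)$. In that case $\bar z$ also solves the penalized problem $P(M,\bar s)$, given by $\max\{c^Tz-M\bar s^Tz:z\in Z\}$, for all large $M$. Standard facts on polyhedra and on polynomial-time linear programming are taken from [8].

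Throughout, $\bar z$ is a vertex of $Z$ with $S(\bar z)\neq\emptyset$, and we exclude the trivial case $Z=\{\bar z\}$. We set

$$I=\{i:\bar z_i=0\},\qquad V=\{g\in\mathcal R^n:Ag=0\},\qquad p=\dim V=n_1+n_2 .$$

For $J\subseteq I$, let $T_J=\{g\in V:g_J\ge0\}$. Then $T=T_I$ is the cone of feasible directions of $Z$ at $\bar z$. Every $s\in S(\bar z)$ is supported in $I$, so $s^Tg\ge0$ for $g\in T$. We call $g\in T$ *admissible* if $s^Tg=0$ for some $s\in S(\bar z)$.

**Lemma 1** *The vertex $\bar z$ is a local optimal solution of LBP if, and only if, $c^Tg\le0$ for every admissible $g$.*

*Proof:* If $g\in T$, $s\in S(\bar z)$ and $s^Tg=0$, then $\bar z+\theta g\in Z(s)$ for small $\theta>0$. This gives necessity. Conversely, a feasible $z$ close to $\bar z$ has $z_i>0$ for $i\notin I$. Hence $\emptyset\ne S(z)\subseteq S(\bar z)$, and $z-\bar z$ is admissible. ■

For $\gamma\in\mathcal R^n$, we define the convex cone

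$$C(\gamma)=\{g\in V:\ s^Tg\ge\gamma^Tg\ \text{ for all } s\in S(\bar z)\}.$$

Since $S(\bar z)\neq\emptyset$, duality gives

$$\min\{s^Tg:s\in S(\bar z)\}=\max\{d^T\eta:(g-D^T\eta)_I\ge0\},\tag{1}$$

where both sides may be $-\infty$. Note that $g-D^T\eta=g+(0,\eta,-A_2\eta)$. So the right-hand problem is the follower's response to the $x$-part of $g$. For $g\in C(0)$ and an optimal $\eta$ in (1), we call $\hat g=g-D^T\eta$ a *correction* of $g$.

**Lemma 2** *Let $g\in V$.* **(1)** *We have $g\in C(\gamma)$ if, and only if, some $\eta$ satisfies $(g-D^T\eta)_I\ge0$ and $d^T\eta\ge\gamma^Tg$.* **(2)** *If $g\in C(0)$, then a correction $\hat g$ is admissible, has the same $x$-part as $g$, and satisfies $0\le s^T\hat g\le s^Tg$ for all $s\in S(\bar z)$. Moreover, $s^T\hat g=0$ whenever $s$ attains the minimum in (1).*

*Proof:* The first assertion restates (1). For the second, $AD^T=0$ gives $\hat g\in T$. In addition, $s^T\hat g=s^Tg-d^T\eta$, where $d^T\eta\ge0$ is the minimum in (1). ■

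### 2.2 Tableaux and essential degeneracy

Let $B$ be a basis of $\bar z$, with nonbasic set $N\subseteq I$, $|N|=p$. For $i\in N$, the tableau provides the direction $G_i\in V$ whose component $i$ is $1$ and whose other nonbasic components are $0$. Hence

$$g=\sum_{i\in N}g_iG_i\qquad\text{for all } g\in V,\tag{2}$$

and these directions generate $T_N$. The test of [2] assumes

$[\mathcal D]$  $s^TG_i\ge0$ for all $s\in S(\bar z)$ and all $i\in N$,

and it examines the set

$$N^{+0}=\{i\in N:\ c^TG_i>0,\ \ s^TG_i=0\text{ for some } s\in S(\bar z)\}.$$

If $N^{+0}=\emptyset$, then $\bar z$ is a local solution [2, Theorem 11]. If $G_i\in T$ for some $i\in N^{+0}$, then it is not, by Lemma 1. In the remaining case, $N^{+0}$ is called *totally degenerate* and the test fails.

The cone $T_N$ ignores all the degenerate rows, which are those indexed by $B\cap I$. We now allow some of them to be kept.

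**Definition 3** *A* **reduced tableau** *is a pair $(B,K)$, where $B$ is a basis of $\bar z$ and $K\subseteq B\cap I$. It is* **valid** *if $T_{N\cup K}\subseteq C(0)$. The* **essential degeneracy** *$\kappa=\kappa(\bar z)$ is the least $|K|$ over all valid reduced tableaux. A valid reduced tableau* **certifies** *$\bar z$ if $c^Tg\le0$ for every $g\in T_{N\cup K}$ such that $s^Tg=0$ for some $s\in S(\bar z)$.*

By Lemma 2(1), validity means that deleting the other degenerate rows neither gives the leader new moves nor raises the follower's optimal value. The pair $(B,B\cap I)$ is always valid, so $\kappa\le|I|-p$. By (2), the pair $(B,\emptyset)$ is valid exactly when $[\mathcal D]$ holds. It certifies $\bar z$ exactly when, in addition, $N^{+0}=\emptyset$.

## 3 Polynomial tableaux

In this section we generalize identity (2). Let

$$I'=\{i\in I: g_i>0\text{ for some } g\in T\},\qquad W=\{g\in V: g_i=0\text{ for all } i\in I\setminus I'\}.$$

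Then $I'\neq\emptyset$ and $T=\{g\in W:g_{I'}\ge0\}$. For a vector $\alpha$ of nonnegative integers indexed by $I'$, we write $g^\alpha=\prod_i g_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$.

**Definition 4** *A* **polynomial tableau of order** *$r$ consists of a nonzero homogeneous polynomial $q$ of degree $r$ in the variables $g_i$, $i\in I'$, with nonnegative coefficients, and of* **columns** *$G_\alpha\in V$, $|\alpha|=r+1$, such that*

$$q(g)\,g=\sum_{|\alpha|=r+1}g^\alpha\,G_\alpha\qquad\text{for all } g\in W.\tag{3}$$

As in an ordinary tableau, the columns generate every feasible direction.

**Lemma 5** *For any polynomial tableau, $T\subseteq\operatorname{cone}\{G_\alpha:|\alpha|=r+1\}$.*

*Proof:* If $g\in T$ and $g_{I'}>0$, then $q(g)>0$ and we can divide (3) by $q(g)$. Such directions are dense in $T$, by the definition of $I'$, and a finitely generated cone is closed. ■

The next lemma is the version of Warren's construction [13] that we need.

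**Lemma 6** *Let $Q\in\mathcal R^{r\times t}$ have rank $r\ge0$. There are a nonzero homogeneous polynomial $q$ of degree $r$, with nonnegative coefficients, and vectors $h_\alpha\ge0$ with $Qh_\alpha=0$, such that $q(\xi)\,\xi=\sum_{|\alpha|=r+1}\xi^\alpha h_\alpha$ whenever $Q\xi=0$.*

*Proof:* If $r=0$, take $q=1$ and the unit vectors. Otherwise, choose $b$ in the cone generated by the columns of $Q$, outside every subspace spanned by $r-1$ of them. The system $Q\xi=b$, $\xi\ge0$ is then feasible and nondegenerate. Let $\mathcal B\ne\emptyset$ be its set of feasible bases.

For $\beta\in\mathcal B$, put $\delta_\beta=|\det Q_\beta|$ and $\xi^\beta=\prod_{j\in\beta}\xi_j$. For $i\notin\beta$, let $h^{\beta,i}$ be the simplex direction in which $i$ enters. As in (2), $Q\xi=0$ implies $\xi=\sum_{i\notin\beta}\xi_ih^{\beta,i}$. We multiply by $\delta_\beta\xi^\beta$ and add over $\mathcal B$:

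$$\Big(\sum_{\beta\in\mathcal B}\delta_\beta\,\xi^\beta\Big)\,\xi=\sum_{\beta\in\mathcal B}\ \sum_{i\notin\beta}\delta_\beta\,\xi^{\beta\cup\{i\}}\,h^{\beta,i}.\tag{4}$$

Suppose that $h^{\beta,i}$ has a negative component. By nondegeneracy, the ratio test selects a unique leaving index $j\in\beta$. Let $\beta'=(\beta\cup\{i\})\setminus\{j\}\in\mathcal B$, and let $\theta=-h^{\beta,i}_j>0$ be the pivot element. Then

$$\beta'\cup\{j\}=\beta\cup\{i\},\qquad\delta_{\beta'}=\theta\,\delta_\beta,\qquad h^{\beta',j}=-h^{\beta,i}/\theta .$$

So the terms of $(\beta,i)$ and $(\beta',j)$ in (4) cancel. The pivot $(\beta',j)$ traverses the same edge backwards and leads to $(\beta,i)$. Therefore, all the terms whose direction has a negative component cancel in pairs. Collecting the other terms by monomial gives the result. ■

**Theorem 7** *For every reduced tableau $(B,K)$, there is a polynomial tableau of order at most $|K|$ whose columns lie in $T_{N\cup K}$.*

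*Proof:* Let $J=N\cup K$, $J_0=J\setminus I'$ and $J_1=J\cap I'$. The subspace $V_0=\{g\in V:g_{J_0}=0\}$ contains $W$ and has dimension at least $p-|J_0|$. Since $N\subseteq J$, the map $g\mapsto g_{J_1}$ is injective on $V_0$. Its image has codimension

$$r=|J_1|-\dim V_0\le|J_1|+|J_0|-p=|K| .$$

Write this image as the null space of a matrix $Q$ with $r$ independent rows, and apply Lemma 6. Let $G_\alpha\in V_0$ be the preimage of $h_\alpha$, and put $G_\alpha=0$ for the monomials that involve an index outside $J_1$. Then $G_\alpha\in T_J$. By injectivity, (3) holds on $V_0$, and hence on $W$. ■

This construction needs $(B,K)$. However, condition (3) does not mention $(B,K)$, and it is linear in the coefficients of $q$ and the columns jointly.

**Theorem 8** *Let $r\ge0$, and let $\gamma$ be rational, of length polynomial in $L$. In time $L^{O(r+1)}$, one can find a polynomial tableau of order $r$ with columns in $C(\gamma)$, or conclude that there is none.*

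*Proof:* Compute $I'$ by $|I|$ linear programs, and then an integer matrix $U$ whose columns form a basis of $W$. Consider the following system in the unknowns $q_\beta\in\mathcal R$, $|\beta|=r$, and $G_\alpha\in\mathcal R^n$, $\eta_\alpha\in\mathcal R^{n_2}$, $|\alpha|=r+1$:

$$
\Sigma(r,\gamma)\qquad
\begin{array}{l}
q_\beta\ge0,\qquad\sum_\beta q_\beta=1,\\[1mm]
\sum_\beta q_\beta\,(U\lambda)^\beta\,U\lambda=\sum_\alpha(U\lambda)^\alpha\,G_\alpha\quad\text{identically in }\lambda,\\[1mm]
AG_\alpha=0,\qquad(G_\alpha-D^T\eta_\alpha)_I\ge0,\qquad d^T\eta_\alpha\ge\gamma^TG_\alpha .
\end{array}
$$

By Lemma 2(1), its solutions give exactly the required tableaux, up to scaling. Comparing the coefficients of the monomials in $\lambda$ turns the second line into linear equations. There are at most $n^{r+1}$ monomials of degree $r+1$ in $g$ or in $\lambda$, and each coefficient has length $(r+1)L^{O(1)}$. Thus $\Sigma(r,\gamma)$ is a linear system that can be built and solved in time $L^{O(r+1)}$. ■

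Several unrelated tableaux can also be merged into one. For a nonempty polyhedron $P\subseteq S(\bar z)$, let $P^*=\{g\in V:s^Tg\ge0\text{ for all } s\in P\}$. To *split* $P$ is to choose $h\in V$ and replace $P$ by the two sets $P_\pm=\{s\in P:\pm s^Th\ge0\}$, both assumed nonempty.

**Lemma 9** *Suppose that there are polynomial tableaux of orders $r_+$ and $r_-$ with columns in $P_+^*$ and $P_-^*$, respectively. Then there is one of order at most $r_++r_-+1$ with columns in $P^*$.*

*Proof:* By duality, each vector of $P_\pm^*$ has the form $F\pm\lambda h$, with $F\in P^*$ and $\lambda\ge0$. So the two identities read

$$q_+(g)\,g=F_+(g)+\lambda_+(g)\,h,\qquad q_-(g)\,g=F_-(g)-\lambda_-(g)\,h .$$

Here $F_\pm$ and $\lambda_\pm$ are homogeneous of degree $r_\pm+1$. The coefficients of $F_\pm$ lie in $P^*$, and those of $\lambda_\pm$ are nonnegative. If $\lambda_+$ is the zero polynomial, the first tableau suffices. Otherwise, eliminating $h$ gives

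$$(\lambda_-q_++\lambda_+q_-)\,g=\lambda_-F_++\lambda_+F_-,$$

which is the required tableau. ■

## 4 Local optimality conditions

We first work under the following assumption:

$[\mathcal U]$  In some neighborhood of $\bar z$, any two feasible points of LBP with the same $x$ have the same value of $f_1$.

It holds if the follower's optimal response is unique. It also holds if $c_2$ is a multiple of $d$, as in min-max problems.

**Theorem 10** *Assume $[\mathcal U]$. Consider a polynomial tableau with columns $G_\alpha\in C(0)$, and choose a correction $\hat G_\alpha$ of each column. Then $\bar z$ is a local optimal solution of LBP if, and only if, $c^T\hat G_\alpha\le0$ for all $\alpha$.*

*Proof:* Corrections are admissible, so necessity follows from Lemma 1. For sufficiency, let $g\in T$ and $s\in S(\bar z)$ satisfy $s^Tg=0$. By Lemma 5, $g=\sum_\alpha\lambda_\alpha G_\alpha$ with $\lambda_\alpha\ge0$. Put $g'=\sum_\alpha\lambda_\alpha\hat G_\alpha\in T$. By Lemma 2(2), $g'$ has the same $x$-part as $g$, and $0\le s^Tg'\le s^Tg=0$. Hence, for small $\theta>0$, the points $\bar z+\theta g$ and $\bar z+\theta g'$ lie in $Z(s)$ and have the same $x$. Assumption $[\mathcal U]$ gives $c^Tg=c^Tg'\le0$, and Lemma 1 applies. ■

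We can now state the main result.

**Theorem 11** *There is an algorithm that receives only LBP and $\bar z$ and, under $[\mathcal U]$, decides whether $\bar z$ is a local optimal solution. If it is not, the algorithm returns a vertex $\hat s$ of $S(\bar z)$ such that $Z(\hat s)$ contains a point better than $\bar z$. Moreover:* **(1)** *It runs in time $L^{O(\kappa+1)}$.* **(2)** *It runs in time $L^{O(t)}$ if successive splits can divide $S(\bar z)$ into $t$ pieces $P$, each having a basis of $\bar z$ with $T_N\subseteq P^*$.*

*Proof:* Solve $\Sigma(r,0)$ for $r=0,1,2,\ldots$ until it is feasible. Correct each column by solving (1), and apply Theorem 10. If $c^T\hat G_\alpha>0$, take a vertex $\hat s$ that minimizes $s^TG_\alpha$ on $S(\bar z)$. By Lemma 2(2), $\bar z+\theta\hat G_\alpha\in Z(\hat s)$ for small $\theta>0$.

If $r$ is the last order tried, the total time is $L^{O(r+1)}$ by Theorem 8. Theorem 7, applied to a best valid reduced tableau, gives $r\le\kappa$. In case (2), Theorem 7 gives a tableau of order $0$ for each piece. Applying Lemma 9 to the $t-1$ splits gives $r\le t-1$, since $S(\bar z)^*=C(0)$. ■

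Without $[\mathcal U]$, we can still match every certificate of optimality. Let $\Delta\ge1$ be an integer bound, of polynomial length, on the absolute values of the subdeterminants of $A$ and $D$. Hadamard's inequality provides one. Put $\bar M=1+\|c\|_1\Delta^2$.

**Theorem 12** **(1)** *If $\Sigma(r,c/\bar M)$ is feasible for some $r$, then $\bar z$ is a local optimal solution of LBP.* **(2)** *If some reduced tableau $(B,K)$ certifies $\bar z$, then $\Sigma(r,c/\bar M)$ is feasible for some $r\le|K|$.*

*Proof:* (1) Lemma 5 gives $T\subseteq C(c/\bar M)$. So $c^Tg\le0$ for every admissible $g$.

(2) By Theorem 7, it suffices to show that $T_{N\cup K}\subseteq C(c/\bar M)$. The cone $T_{N\cup K}$ is pointed, so we only need to consider a generator $g$ of an extreme ray. This ray is determined by $Ag=0$ and the vanishing of $p-1$ components. By Cramer's rule, we may take $g$ integer with $\|g\|_\infty\le\Delta$.

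If $c^Tg\le0$, validity gives $g\in C(c/\bar M)$. If $c^Tg>0$, the minimum of $s^Tg$ on $S(\bar z)$ is positive, because $(B,K)$ certifies $\bar z$. It is attained at a vertex of $S$, whose components have a common denominator at most $\Delta$. Hence $s^Tg\ge1/\Delta>\|c\|_1\Delta/\bar M\ge c^Tg/\bar M$ for all $s\in S(\bar z)$. ■

**Corollary 13** *Suppose that some basis of $\bar z$ satisfies $[\mathcal D]$ and that its set $N^{+0}$ is not totally degenerate. Then $\bar z$ is a local optimal solution of LBP if, and only if, the polynomial-size system $\Sigma(0,c/\bar M)$ is feasible.*

*Proof:* If $N^{+0}=\emptyset$, Theorem 12 shows that the system is feasible and that $\bar z$ is a local solution. Otherwise, some $G_i$ is admissible and improving. Then $\bar z$ is not a local solution, and the system is infeasible by Theorem 12(1). ■

## 5 Hardness results

We describe the instances of this section with free variables and homogeneous constraints of rank $p$, and we take the origin as $\bar z$. To reach the form LBP, translate the origin to the all-ones vector and add the sign constraints. These are slack at $\bar z$ and the follower's problem is convex, so the feasible set does not change near $\bar z$.

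In such an instance, a nonbasic set is a set of $p$ linearly independent slacks. The functions $g\mapsto s^Tg$, $s\in S(\bar z)$, are the nonnegative combinations of the slacks in which the follower's variables appear as $-f_2$. In the formulas below, every clause has three literals, on distinct variables.

We first show that a good tableau is hard to find, even approximately.

**Theorem 14** *Let $\varepsilon>0$ be fixed. Consider instances in which $n_1=1$, the follower's response is unique near $\bar z$, and $\bar z$ is a local optimal solution. It is NP-hard to distinguish the following cases:* **(1)** *Some basis satisfies $[\mathcal D]$, has $N^{+0}=\emptyset$, and is optimal for $P(M,s)$ for every $s\in S(\bar z)$ and all large $M$. In particular, $\kappa=0$.* **(2)** *$\kappa\ge n^{1-\varepsilon}$.*

*Proof:* Take a formula with $\nu$ variables and $\mu$ clauses. For a literal $\ell$ of variable $j$, let $b_\ell=(e_j,\chi_\ell)\in\mathcal R^{\nu+\mu}$, where $\chi_\ell$ marks the clauses that contain the negation of $\ell$. For a clause $C$, let $b_C=(0,e_C)$. These vectors form a family $\mathcal F$ that spans $\mathcal R^{\nu+\mu}$. Put

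$$b^+=\sum_\ell b_\ell+2\sum_Cb_C=(2\cdot\mathbf 1,\ 5\cdot\mathbf 1),\qquad b^-=\sum_\ell b_\ell+4\sum_Cb_C=(2\cdot\mathbf 1,\ 7\cdot\mathbf 1).$$

The leader chooses $x\in\mathcal R$ and maximizes $f_1=t+(b^++b^-)^Ty$. The follower chooses $(y,t)$ and maximizes $t$ subject to

$$b^Ty\ge0\quad(b\in\mathcal F),\qquad w_\pm=\pm x-t-(b^\pm)^Ty\ge0 .$$

Every feasible $y\neq0$ has $(b^\pm)^Ty>0$. So the unique response is $y=0$, $t=-|x|$, and the origin is optimal. Here $p=\nu+\mu+2$.

The functions $s^Tg$ are the convex combinations of

$$x-t=w_++(b^+)^Ty\qquad\text{and}\qquad-x-t=w_-+(b^-)^Ty.\tag{5}$$

Let $J=N\cup K$, and let $\mathcal F_J$ be the part of $\mathcal F$ indexed by $J$. By Farkas' lemma, $(B,K)$ is valid exactly when both functions in (5) are nonnegative combinations of the slacks in $J$. Comparing the coefficients of $x$ and $t$, this means that $J$ contains $w_+$ and $w_-$ and that $b^+,b^-\in\operatorname{cone}\mathcal F_J$.

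In a nonnegative representation of $b^+$ or $b^-$, the two literals of each variable have total weight $2$. So the literals contribute at most $6$ to a clause coordinate, and $b^-$ needs every $b_C$. Thus, for a valid pair, $\mathcal F_J$ contains all the clauses and at least one literal of each variable. Moreover, $|K|=|J|-p$ is the number of variables with both literals in $\mathcal F_J$. If each variable of a clause has a single literal in $\mathcal F_J$, then these literals satisfy the clause. Indeed, they would otherwise contribute $6>5$ to its coordinate in $b^+$.

Conversely, given a satisfying assignment, let $N$ consist of $w_+$, $w_-$, the true literals and all the clauses. These $p$ slacks are independent, and $b^+$ and $b^-$ have positive coefficients on all of $\mathcal F_N$. By (5), $[\mathcal D]$ holds, and $s^TG_i>0$ for every $s\in S(\bar z)$ and every index $i$ of $\mathcal F_N$. Since

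$$f_1=-\tfrac12(w_++w_-)+\tfrac12(b^++b^-)^Ty,$$

these are the only indices with $c^TG_i>0$. So we are in case (1).

Finally, apply the construction to $k=(3\nu+2\mu+4)^{\lceil1/\varepsilon\rceil}$ disjoint copies of a given formula. Then $n=k(3\nu+2\mu)+4\le k^{1+\varepsilon}$. If the formula is satisfiable, we are in case (1). If it is not, every valid pair keeps both literals of some variable in each copy. Hence $\kappa\ge k\ge n^{1-\varepsilon}$. ■

A direct product of instances of case (1), each with its own leader variable, still has $\kappa=0$. So Theorem 11 gives polynomial time on families in which $n_1$, $n_2$, $m$ and the number of degenerate rows all grow, and in which $S(\bar z)$ has at least $2^{n_1}$ vertices.

The next result places the hardness found in [12] inside the failure case of [2]. It shows that Theorem 11 needs $[\mathcal U]$, unless P = NP.

**Theorem 15** *Deciding local optimality is coNP-hard, even when one is given an equilibrium point $(\bar z,\bar s)$ and an optimal basis of $P(M,\bar s)$ that satisfies $[\mathcal D]$ and has $N^{+0}$ totally degenerate.*

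*Proof:* Take a formula with $\nu$ variables. We may assume that no literal belongs to all the clauses. The leader chooses $x\in\mathcal R^\nu$ and maximizes $t$. The follower chooses $(y,t)\in\mathcal R^{\nu+1}$ and maximizes $-\sum_jy_j$. The two literals of variable $j$ give the constraints $w_\ell=y_j\pm x_j\ge0$. Each clause gives the constraint $w_C=\sum_{\ell\in C}w_\ell-t\ge0$.

The follower sets $y_j=|x_j|$ and accepts any feasible $t$. So at most one literal of each variable has positive slack, and every assignment arises in this way. Hence a feasible point with $t>0$ exists exactly when the formula is satisfiable. By homogeneity, the origin is a local solution exactly when the formula is unsatisfiable.

The set $S(\bar z)$ is given by $s\ge0$, $s_C=0$ and $s_\ell+s_{\neg\ell}=1$. Let $N$ consist of all the literals and one clause $C_1$. Then $s^TG_i=s_i\ge0$, so $[\mathcal D]$ holds. From $t=\sum_{\ell\in C_1}w_\ell-w_{C_1}$, we see that $N^{+0}$ is the set of literals of $C_1$. For such a literal, $G_\ell$ decreases the slack of any clause that does not contain $\ell$. Thus $N^{+0}$ is totally degenerate. Finally, take a vertex $\bar s$ with $\bar s_\ell=1$ for $\ell\in C_1$. The basis is optimal for $P(M,\bar s)$ when $M\ge1$, so $(\bar z,\bar s)$ is an equilibrium point. ■

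**Theorem 16** *Assume the Exponential Time Hypothesis. There is no algorithm that decides local optimality at vertices with $\kappa\le k$ in time $f(k)L^{o(k)}$, for a computable $f$, even if the follower's response is unique near $\bar z$.*

*Proof:* Take a graph with $\nu$ nodes, partitioned into classes $X_1,\ldots,X_k$, and with edges $e_1,e_2,\ldots$. Under the hypothesis, the existence of an independent set with one node in each class cannot be decided in time $f(k)\nu^{o(k)}$ [4, Chapter 14].

The leader chooses $x\in\mathcal R^\nu$ and maximizes $t$. The follower chooses $t$ and one variable $y_e$ per edge, subject to

$$y_e\ge0,\qquad w_v=x_v-\sum_{e\ni v}y_e\ge0,\qquad\sum_{v\in X_j}w_v-t\ge0\quad(j=1,\ldots,k).$$

There are $p+k-1$ constraints, so $\kappa\le k-1$. The follower maximizes $t+\sum_{i\ge1}\Omega^iy_{e_i}$, where $\Omega=\Delta+2$. The instance has length polynomial in $\nu$.

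Each edge of the follower's polyhedron has an integer direction with entries at most $\Delta$ in absolute value. No such direction is orthogonal to $(1,\Omega,\Omega^2,\ldots)$. Hence the response is unique.

At this response, the nodes with $w_v>0$ are independent. Otherwise, the follower could raise some $y_e$ by a small $\theta$ and lower $t$ by $2\theta$, gaining at least $(\Omega-2)\theta>0$. Therefore, $t>0$ yields an independent set that meets every class. Conversely, if $x$ is the incidence vector of an independent set with one node in each class, then $y=0$ and $t=1$. By homogeneity, the origin is a local solution exactly when no such set exists. ■

## 6 A local algorithm

We now put Theorem 11 in the place of the test used by the local algorithm of [2]. We assume $[\mathcal U]$ at every feasible vertex.

**Algorithm 1**

0. If $Z$ or $S$ is empty, stop: LBP is infeasible. Otherwise, choose $z^0\in Z$.
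1. Find a vertex $\bar s$ that minimizes $s^Tz^0$ on $S$.
2. Maximize $c^Tz$ on $Z(\bar s)$. If this problem is unbounded, stop: LBP is unbounded. Otherwise, let $\bar z$ be an optimal vertex. If $Z=\{\bar z\}$, stop and return $\bar z$.
3. Solve $\Sigma(r,0)$ for $r=0,1,\ldots$ until it is feasible, and correct the columns.

   3.1. If $c^T\hat G_\alpha\le0$ for all $\alpha$, stop: $\bar z$ is a local optimal solution.

   3.2. Otherwise, choose $\alpha$ with $c^T\hat G_\alpha>0$.

4. Replace $\bar s$ by a vertex that minimizes $s^TG_\alpha$ on $S(\bar z)$, and go to step 2.

In step 1, $\bar s$ solves the dual of the follower's problem at the $x$-part of $z^0$, so $Z(\bar s)\ne\emptyset$. By Theorem 11, each return to step 2 strictly improves $f_1$. Since $Z$ has finitely many vertices, the algorithm stops, and its answer is correct. It has no failure step, and the work at a vertex $\bar z$ is $L^{O(\kappa(\bar z)+1)}$.

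### 6.1 Numerical Example

In the example of [2], $f_1=-x+2y_1-20y_2$ and $f_2=-y_1+10y_2$. Since $c_2=-2d$, assumption $[\mathcal U]$ holds. At the vertex $(x,y_1,y_2)=(1,1,0.45)$, the active constraints are

$$16x-6y_1+60y_2\le37,\qquad6x-16y_1+60y_2\le17,$$
$$6x-6y_1+60y_2\le27,\qquad16x-16y_1+60y_2\le27,$$

with slacks $z_8,\ldots,z_{11}$. We represent a direction by $(g_8,g_9,g_{10},g_{11})$, where $g_8+g_9=g_{10}+g_{11}$. Then $c^Tg=(13g_{10}-3g_8)/30$. The set $S(\bar z)$ is the segment $s_8+s_{10}=1/6$, $s_8,s_{10}\ge0$, with all other components zero.

The basis with $N=\{8,9,10\}$ has the columns

$$G_8=(1,0,0,1),\qquad G_9=(0,1,0,1),\qquad G_{10}=(0,0,1,-1).$$

Here $N^{+0}=\{10\}$ is totally degenerate, which is the failure reported in [2]. Yet these columns give a solution of $\Sigma(0,0)$. A correction of $G_{10}$ is $(0,1,1,0)$, along which $f_1$ increases at rate $13/30$. Step 4 selects $s_8=1/6$, and step 2 moves to the better vertex $(1.75,\,1,\,0.25)$.

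The same vertex illustrates Lemma 6. The basis with $N=\{8,9,11\}$ has the columns $(1,0,1,0)$, $(0,1,1,0)$ and $(0,0,-1,1)$. We multiply identity (2) by $g_{11}$ for the first basis and by $g_{10}$ for the second, and add. The two degenerate columns cancel, leaving a tableau of order $1$ whose columns are the four edges of $T$:

$$(g_{10}+g_{11})\,g=g_8g_{10}(1,0,1,0)+g_8g_{11}(1,0,0,1)+g_9g_{10}(0,1,1,0)+g_9g_{11}(0,1,0,1).$$

## 7 Concluding remarks

At a degenerate vertex, a basis for which the test of [2] works is NP-hard to find, but the verdict of such a basis can be obtained in polynomial time. Under $[\mathcal U]$, the exponent in the cost of an exact test depends only on the number of degenerate rows that the best tableau must keep.

Our bounds concern the work at one vertex. They do not limit the number of equilibrium points visited. We report no computational experiments, and the size of $\Sigma(r,\gamma)$ suggests trying the current tableau first and using only small orders.

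Theorem 11(2) requires the pieces of $S(\bar z)$ to come from successive splits. We do not know whether polynomial time is possible when $S(\bar z)$ is merely covered by the regions in which a fixed number of unknown bases satisfy $[\mathcal D]$.
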